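# Non-Euclidean Gradient Descent for Matrix Factorization: A Counterexample and a Short Proof of the Corrected Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the main theorem of Hsieh, Kao, Karimi Mahabadi, Yurtsever, Kyrillidis and Cevher, which asserts that well-initialized nuclear and spectral gradient descent on a matrix factor converge to the global optimum at rate $O(1/k)$. The theorem cannot be proved at full strength, because it is false. A $2\times2$ strongly convex objective meets all of its hypotheses, yet the algorithm never leaves its suboptimal starting point.**

We then give a short proof, for all Schatten norms at once, of a corrected statement. Under the original hypotheses, the rate holds up to an additive term $L\tilde D^4/2$, where $L$ is the smoothness constant and $\tilde D$ is the radius of the initial sublevel set. The constant $1/2$ is optimal. Under an additional growth condition, the same proof yields the published bound with its published constant.

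***Index Terms*—Matrix factorization, steepest descent, Schatten norms, spurious local minima**

## I. Introduction

We consider a smooth convex function on the positive semi-definite (PSD) cone:

$$\min_{X\in\mathbb R^{p\times p},\ X\succeq0} f(X). \tag{I.1}$$

When a minimizer $X^\star=U^\star U^{\star\top}$ has rank $r$, one can save memory by following Burer and Monteiro [2] and solving

$$\min_{U\in\mathbb R^{p\times r}} g(U):=f(UU^\top). \tag{I.2}$$

Hsieh et al. [1] apply steepest descent to (I.2) in the nuclear and spectral norms. Their main result, Theorem 1, and its spectral counterpart, Theorem 3, claim an $O(1/k)$ rate whenever the initial sublevel set lies within distance $\sigma_r(U^\star)/10$ of the optimal factors.

Does this claim admit a simpler proof? We show that *it admits no proof as stated: it fails for every $1\le r<p$, and holds when $r=p$.* We therefore prove a corrected theorem in its place.

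The corrected proof rests on one choice. If $\Delta$ is the error in the factor, we apply convexity at $X^\star-\Delta\Delta^\top$ instead of at $X^\star$. The term $\langle\nabla f(X),\Delta\Delta^\top\rangle$, which the gradient of $g$ does not control, then never appears. The key estimate takes two lines, and it uses no subspace projections and no closeness to the optimum.

**Related work:** The Euclidean predecessor of [1] is [3], whose analysis was simplified in [4]. Our example also contradicts the sublinear rate in [3, Theorem 4.1], as stated in its arXiv version.

The obstruction we use is known in matrix sensing. Zhang et al. [5] showed that almost any vector is a spurious local minimizer of some rank-one instance. The works [6]–[8] give regions free of spurious points, whose size depends on the conditioning. Closest to us is [7], which characterizes spurious critical points of quadratic losses through the part of $X-X^\star$ normal to the rank-$r$ matrices. We add an explicit instance that satisfies the sublevel-set hypothesis of [1], and a matching upper bound for all smooth convex objectives. We know of no earlier correction to [1].

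Several ingredients are borrowed. Our descent and telescoping steps follow [1] and are reproved here. The identity (IV.5) is standard; see [3], [9]. Comparing a convex lower bound with a smooth upper bound at an auxiliary point is the classical route to co-coercivity [10]. Inequality (V.2) is a local Schatten-norm version of a Frobenius-norm estimate in [11]. Fourth-order growth is used, for a different algorithm, in [12].

## II. Background

### A. Notations

We write $\sigma_j(A)$ for the $j$-th largest singular value of $A$, $A_r$ for a best rank-$r$ approximation, and $A^\dagger$ for the pseudoinverse. Also, $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$, $a\wedge b=\min\{a,b\}$, and $1/0=\infty$.

Throughout, $\|\cdot\|$ is a fixed Schatten norm and $\|\cdot\|_\circ$ is its dual. The nuclear norm $\|\cdot\|_*$ and the spectral norm are dual to each other.

The function $f$ is convex and differentiable on the space of symmetric matrices. It is $L$-smooth on that whole space, with $L>0$:

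$$\|\nabla f(X)-\nabla f(Y)\|_\circ\le L\|X-Y\|.$$

Integrating along a segment gives

$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac L2\|Y-X\|^2. \tag{II.1}$$

In [1], $f$ is defined on $\mathbb R^{p\times p}$ and has a symmetric gradient. The two settings are equivalent, with the same $L$, through $X\mapsto(X+X^\top)/2$.

We assume $\operatorname{rank}X^\star=r$, and put

$$\sigma=\sigma_r(U^\star),\qquad \delta(U)=g(U)-f(X^\star),\qquad D(U)=\min_{R\text{ orthogonal}}\|U-U^\star R\|.$$

The initial sublevel set and its radius are

$$\mathcal L=\{U:g(U)\le g(U_0)\},\qquad \tilde D=\sup_{U\in\mathcal L}D(U).$$

### B. Matrix operators

We let $A^\#$ denote any matrix with

$$\langle A,A^\#\rangle=\|A^\#\|^2=\|A\|_\circ^2. \tag{II.2}$$

This includes the nuclear and spectral $\#$-operators of [1]. Note that $0^\#=0$. We use the following textbook facts [13].

**Properties 1.** *In every Schatten norm:*

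1. *$\sigma_1(A)\le\|A\|\le\|A\|_*$, and $\|AB\|\le\sigma_1(A)\|B\|\wedge\|A\|\sigma_1(B)$.*
2. *$|\sigma_j(A)-\sigma_j(B)|\le\sigma_1(A-B)$.*
3. *$N(G):=\|G_r\|_\circ$ equals $\max\{\langle G,Z\rangle:\|Z\|\le1,\ \operatorname{rank}Z\le r\}$. In particular, $N$ is subadditive and $N(G)\le\|G\|_\circ$.*

The last item is von Neumann's trace inequality combined with Hölder's inequality.

### C. Review of the Published Guarantee

> **Algorithm 1** Non-Euclidean Gradient Descent for (I.2)
>
> **Input:** $U_0$ and step-sizes $\eta_i>0$.
> **for** $i=0,\dots,k-1$: set $X_i=U_iU_i^\top$ and $U_{i+1}=U_i-\eta_i[\nabla f(X_i)U_i]^\#$.
> **Return:** $U_k$.

We always assume the step-size rule of [1],

$$\eta_i\le\gamma_i:=\frac14\left(\frac1{L\sigma_1(X_i)}\wedge\frac1{N(\nabla f(X_i))}\right), \tag{II.3}$$

and write $S_k=\sum_{i<k}\eta_i$ for $k\ge1$. The convergence assertions of [1, Theorems 1 and 3] are the nuclear and spectral cases of the following.

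**Published Claim.** *If $\tilde D\le\sigma/10$, then*

$$\delta(U_k)\le\frac{4.5\,\tilde D^2}{S_k}. \tag{II.4}$$

Those theorems also assert $\gamma_i\ge\bar\eta/4$, where

$$\bar\eta=\frac1{(\frac{11}9)^2L\sigma_1(X_0)}\wedge\frac1{\frac{40}{81}L\sigma_r(U_0)\sigma_1(U_0)+N(\nabla f(X_0))}.$$

This second assertion is true, and we prove it below. Theorem 1 of [1] has $\|\nabla f(X_0)\|_*$ in place of $N(\nabla f(X_0))$, which only weakens it. The constant step it certifies is $\bar\eta/4$, although [1] suggests $\bar\eta$.

## III. A Counterexample for PSD-Constrained Problems

Let $p=2$ and $r=1$. Fix $0<t\le1/10$ and $\alpha\ge4t^2$. For $X=\begin{bmatrix}a&b\\b&c\end{bmatrix}$, define

$$f(X)=\frac12(c-t^2)^2+\frac\alpha2\Big[(a-1)^2+(c-tb)^2+(b\wedge0)^2\Big]. \tag{III.1}$$

**Theorem 1.** *In every Schatten norm, (III.1) is strongly convex and $L$-smooth with $L=1+4\alpha$. Its unique minimizer is $U^\star U^{\star\top}$, where $U^\star=(1,t)^\top$. For $U_0=(1,0)^\top$ we have $\tilde D=t<\sigma/10$, but for all step-sizes and all $k$,*

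$$U_k=U_0,\qquad\delta(U_k)=t^4/2.$$

*Hence the Published Claim is false.*

*Proof.* The first three squares form a strongly convex quadratic, and the fourth is convex. All four vanish at $(a,b,c)=(1,t,t^2)$. This identifies the minimizer and gives $\sigma=\sqrt{1+t^2}>1$.

Each term has the form $w\,\phi(\langle A,X\rangle)$, with $\phi'$ being $1$-Lipschitz, so it is $w\|A\|_*^2$-smooth. The symmetric matrices representing $a$, $b$ and $c$ have nuclear norm $1$. The smoothness constant is thus at most $1+\alpha[2+(1+t)^2]\le1+4\alpha$.

At $X_0=\operatorname{diag}(1,0)$, only the first square is nonzero. Therefore

$$f(X_0)=t^4/2,\qquad\nabla f(X_0)=\operatorname{diag}(0,-t^2),\qquad\nabla f(X_0)U_0=0,$$

and the algorithm does not move.

It remains to compute $\tilde D$. Let $U=(x,y)^\top\in\mathcal L$, with its sign chosen so that $x\ge0$. Then

$$(y^2-t^2)^2+4t^2(x^2-1)^2+4t^2(xy\wedge0)^2\le2g(U)\le t^4. \tag{III.2}$$

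So $|x-1|\le|x^2-1|\le t/2$, and in particular $x^2>1/2$. If $y<0$, the left side of (III.2) would be at least $t^4+2t^2y^2(2x^2-1)>t^4$. Hence $y\ge0$, and $(y-t)^4\le(y^2-t^2)^2\le t^4$. All Schatten norms agree on vectors, so

$$\begin{aligned}D(U)^4&\le(y-t)^4+(x-1)^2\big[(x-1)^2+2(y-t)^2\big]\\&\le(y^2-t^2)^2+4t^2(x^2-1)^2\le2g(U)\le t^4.\end{aligned} \tag{III.3}$$

Since $D(U_0)=t$, we get $\tilde D=t$. With $\eta_i=\gamma_i=1/(4L)$, the right side of (II.4) tends to zero while the left side stays at $t^4/2$. □

For instance, with $t=1/10$ and $\alpha=1$, (II.4) reads $1/20000\le0.9/k$. This fails for $k>18000$.

**Remark 1.** The faulty step in [1] is inequality (A.2) of its supplement, which bounds $\delta(U)$ by $(2+\frac{19}{81})D(U)\|\nabla f(UU^\top)U\|_\circ$. At our $U_0$, this bound is zero. The choice $t=1/100$ also meets the initialization condition of [3, Theorem 4.1], which for $r=1$ is $D(U_0)\le\sigma/100$.

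**Remark 2.** Escaping saddle points would not help. We have

$$g(U)-g(U_0)\ge\tfrac\alpha2(x^2-1)^2+y^2\big[\tfrac\alpha2(y-tx)^2-t^2\big],$$

so $U_0$ is a strict local minimizer when $\alpha>2$.

**Corollary 1.** *The Published Claim fails for every $1\le r<p$.*

*Proof.* Take $t=1/20$ and $\alpha=1$. Let $X'$ be the leading $2\times2$ block of $X$, and for $M\ge1$ put

$$F_M(X)=f(X')+M\|X-\operatorname{diag}(X',I_{r-1},0)\|_F^2.$$

Embed $u\in\mathbb R^2$ as the block matrix $\operatorname{diag}(u,I_{r-1})$, padded with zero rows. The embedded $U^\star$ is optimal and has $\sigma\ge1$. The embedded $U_0$ is a fixed point with gap $t^4/2$.

The sublevel sets $\mathcal L_M$ are compact and decrease with $M$. For $U$ in their intersection, the penalty vanishes, so $X'$ has rank at most one. Up to an orthogonal factor, $U$ is then the embedding of a vector covered by (III.3), and $D(U)\le1/20$. Thus the nested compact sets $\mathcal L_M\cap\{D\ge1/10\}$ have empty intersection, so one of them is empty. For that $M$, we have $\tilde D\le\sigma/10$. □

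## IV. Non-Convex Gradient Methods for PSD-Constrained Problems

### A. Convergence Rate in Any Schatten Norm

The next theorem adds no hypothesis to those of [1].

**Theorem 2.** *If $\tilde D<\infty$, then Algorithm 1 with step-sizes (II.3) satisfies*

$$\delta(U_k)\le\frac{3.6\,\tilde D^2}{S_k}+\frac L2\tilde D^4. \tag{IV.1}$$

*If $\tilde D\le\sigma/10$, then also $\gamma_i\ge\bar\eta/4$ for all $i$.*

*Proof.* At an iterate $U$, write $X=UU^\top$, $G=\nabla f(X)$ and $n=\|GU\|_\circ$.

*Step 1: descent.* Let $H=[GU]^\#$, $U^+=U-\eta H$ and $s=\sigma_1(U)$. From $n^2=\langle G,HU^\top\rangle\le N(G)\,ns$ and (II.3), we get $\eta n\le s/4$. Hence

$$U^+U^{+\top}-X=-\eta(HU^\top+UH^\top)+\eta^2HH^\top$$

has norm at most $\frac94\eta ns$. By (II.1) and (II.3),

$$\begin{aligned}g(U)-g(U^+)&\ge2\eta n^2-\eta^2N(G)n^2-\tfrac{81}{32}L\eta^2s^2n^2\\&\ge\big(2-\tfrac14-\tfrac{81}{128}\big)\eta n^2\ge\tfrac{10}9\eta n^2.\end{aligned} \tag{IV.2}$$

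In particular, every iterate lies in $\mathcal L$.

*Step 2: telescoping.* For any $C,e\ge0$,

$$\delta(U_i)\le Cn_i+e\ \text{ for all }i<k\quad\Longrightarrow\quad\delta(U_k)\le\frac{0.9\,C^2}{S_k}+e. \tag{IV.3}$$

Indeed, $h_i=\delta(U_i)-e$ is nonincreasing, and we may assume $h_k>0$, which forces $C>0$. Then (IV.2) gives

$$\frac1{h_{i+1}}-\frac1{h_i}\ge\frac{h_i-h_{i+1}}{h_i^2}\ge\frac{10\,\eta_i}{9\,C^2}.$$

Summing over $i<k$ proves (IV.3).

*Step 3: the gap.* We claim that

$$\delta(U)\le2nD(U)+\tfrac L2D(U)^4. \tag{IV.4}$$

Choose $\Delta=U-U^\star R$ with $\|\Delta\|=D(U)$. Expanding $X^\star=(U-\Delta)(U-\Delta)^\top$ gives

$$Y:=X^\star-\Delta\Delta^\top=X-U\Delta^\top-\Delta U^\top. \tag{IV.5}$$

Convexity at $X$ and smoothness at $X^\star$ yield

$$f(X)-2\langle GU,\Delta\rangle\le f(Y)\le f(X^\star)-\langle\nabla f(X^\star),\Delta\Delta^\top\rangle+\tfrac L2\|\Delta\|^4.$$

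The last inner product is nonnegative, because $X^\star$ is optimal and $X^\star+\lambda\Delta\Delta^\top$ is feasible for all $\lambda\ge0$. This proves (IV.4). Now (IV.3), with $C=2\tilde D$ and $e=L\tilde D^4/2$, gives (IV.1).

*The step-size bound.* Suppose $\tilde D\le\sigma/10$. The singular values of each iterate are within $\sigma/10$ of those of $U^\star$. So $\sigma_1(U_i)\le\frac{11}9\sigma_1(U_0)$ and $\tilde D\le\sigma_r(U_0)/9$. Choose an orthogonal $R$ such that $V=U_0R$ satisfies $\|U_i-V\|\le2\tilde D$. Then

$$\|X_i-X_0\|=\|(U_i-V)U_i^\top+V(U_i-V)^\top\|\le\tfrac{40}{81}\sigma_r(U_0)\sigma_1(U_0).$$

Since $N(\nabla f(X_i))\le N(\nabla f(X_0))+L\|X_i-X_0\|$, we conclude that $\gamma_i\ge\bar\eta/4$. □

### B. Recovering the Published Rate

**Corollary 2.** *Assume $\tilde D\le\sigma/10$. The bound (II.4) holds under any one of the following conditions:*

- *(a) $S_k\,L\tilde D^2\le1.8$.*
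- *(b) $\delta(U)\ge5L\,D(U)^4$ for all $U\in\mathcal L$.*
- *(c) For each $i<k$, $v^\top\nabla f(X_i)v\ge0$ whenever $U_i^\top v=0$.*

*Condition (c) is automatic when $r=p$, so the Published Claim is true in that case.*

*Proof.* Under (a), the last term of (IV.1) is at most $0.9\tilde D^2/S_k$.

Under (b) or (c), we show that each $U=U_i$ with $i<k$ satisfies

$$\delta(U)\le\tfrac{20}9\,nD(U). \tag{IV.6}$$

Then (IV.3) with $e=0$ gives (II.4), since $0.9\,(20/9)^2=40/9<4.5$.

Under (b), the last term of (IV.4) is at most $\delta(U)/10$, and (IV.6) follows.

Under (c), note that $\sigma_r(U)\ge0.9\sigma$, so $U$ has full column rank and $\sigma_1(U^\dagger\Delta)\le1/9$. Let $W=(I-UU^\dagger)\Delta$. As $G$ is symmetric,

$$\langle G,\Delta\Delta^\top\rangle=\langle G,WW^\top\rangle+\langle GUU^\dagger\Delta,\Delta+W\rangle\ge-\tfrac29nD(U).$$

Convexity and (IV.5) give $\delta(U)\le2\langle GU,\Delta\rangle-\langle G,\Delta\Delta^\top\rangle$, which proves (IV.6). If $r=p$, then $U$ is invertible and (c) is vacuous. □

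### C. Tightness

Take $\alpha=4t^2$ in Theorem 1. For all $k$,

$$\delta(U_k)=\frac{L\tilde D^4}{2(1+16t^2)}.$$

Letting $t\to0$ shows that *the constant $1/2$ in (IV.1) cannot be lowered*. This holds in every Schatten norm, and it remains so if $1/10$ is replaced by any smaller positive constant.

The same constant is the threshold for growth conditions of the form $\delta\ge\beta LD^4$ on $\mathcal L$. If $\beta>1/2$, then (IV.3) and (IV.4) give

$$\delta(U_k)\le\frac{3.6\,\tilde D^2}{(1-\frac1{2\beta})^2S_k}.$$

If $\beta<1/2$, then (III.3) shows that the example satisfies the condition for small $t$, although its gap never decreases.

## V. Linear Rate for Smooth and Strongly Convex Objectives

Theorem 2 of [1] concerns the different update $U^+=U-\eta[\nabla f(X)]^\#U$, where $\#$ takes the best rank-one approximation. For strongly convex $f$, a rank-$r$ minimizer and a small enough sublevel set, it asserts that the distance to $U^\star$ contracts at each step.

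This also fails. In the notation of Section III, let

$$f(X)=\tfrac12(a-1+2c)^2+\tfrac12c^2+b^2,\qquad U_0=(\sqrt{1+\epsilon},\,0)^\top,\quad\epsilon>0.$$

This quadratic is smooth and strongly convex, with minimizer $\operatorname{diag}(1,0)$. As $\epsilon\to0$, the set $\mathcal L$ shrinks to $\{\pm(1,0)^\top\}$, so the initialization conditions hold for small $\epsilon$. However, $\nabla f(X_0)=\operatorname{diag}(\epsilon,2\epsilon)$. Its best rank-one approximation is $\operatorname{diag}(0,2\epsilon)$, which annihilates $U_0$, so the iterate never moves.

Algorithm 1 does converge linearly, once the radius accounts for the conditioning.

**Theorem 3.** *Let $f$ be $\mu$-strongly convex with respect to $\|\cdot\|$, and let $\kappa=L/\mu\ge1$. If $\tilde D\le\sigma/(10\sqrt\kappa)$, then Algorithm 1 satisfies both (II.4) and*

$$\delta(U_{i+1})\le\Big(1-\frac{\mu\sigma^2\eta_i}{25}\Big)\delta(U_i). \tag{V.1}$$

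*Proof.* Let $U\in\mathcal L$, $E=UU^\top-X^\star$, $K=(U^{\star\dagger})^\top$ and $P=U^\star K^\top$. The matrix $A=K^\top U$ is within spectral distance $1/10$ of an orthogonal matrix. Multiplying $U$ on the right by an orthogonal matrix changes neither $E$ nor $D(U)$. By the polar decomposition, we may thus assume that $A$ is symmetric and $A\succeq0.9I$.

From $EK=UA-U^\star$ and $PU=U^\star A$, we obtain

$$U-U^\star=PEK(A+I)^{-1}+(I-P)EKA^{-1}.$$

Since $P$ is an orthogonal projection and $\sigma_1(K)=1/\sigma$,

$$\sigma D(U)\le\big(\tfrac1{1.9}+\tfrac1{0.9}\big)\|E\|\le\tfrac53\|E\|. \tag{V.2}$$

Strong convexity and the optimality of $X^\star$ now give

$$\delta(U)\ge\tfrac\mu2\|E\|^2\ge0.18\,\mu\sigma^2D(U)^2\ge18L\,D(U)^4.$$

So Corollary 2(b) applies, and (II.4) and (IV.6) hold. Squaring (IV.6) and using $\delta(U)\ge0.18\mu\sigma^2D(U)^2$ gives $\frac{10}9n^2\ge0.0405\,\mu\sigma^2\delta(U)$. Substituting into (IV.2) proves (V.1). □

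**Remark 3.** The order $\sigma/\sqrt\kappa$ of the radius is optimal. For a symmetric matrix $Z$ with entries $a,b,c$, Cauchy–Schwarz gives

$$t\|Z\|\le|a|+3|c|+2|c-tb|\le\sqrt{14\,[a^2+c^2+(c-tb)^2]}.$$

So (III.1) with $\alpha=1$ admits $\mu=t^2/14$ and $L=5$. The algorithm stalls there with $\tilde D=\sqrt{70/\kappa}<9\sigma/\sqrt\kappa$.

## VI. Conclusion

For $r<p$, no initialization radius that is a fixed fraction of $\sigma_r(U^\star)$ guarantees that Algorithm 1 reaches the global optimum, so the main theorem of [1] does not hold as stated. Its hypotheses give an $O(1/k)$ approach to the level $L\tilde D^4/2$, and that level is optimal. The published bound returns under fourth-order growth. For strongly convex objectives, it suffices to divide the published radius by $\sqrt\kappa$. These findings concern the worst-case guarantees of [1] and do not bear on its experiments.

## References

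[1] Y.-P. Hsieh, Y.-C. Kao, R. Karimi Mahabadi, A. Yurtsever, A. Kyrillidis, and V. Cevher, "A non-Euclidean gradient descent framework for non-convex matrix factorization," *IEEE Transactions on Signal Processing*, 2018. Supplement: infoscience.epfl.ch/record/231191.

[2] S. Burer and R. D. C. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization," *Mathematical Programming*, vol. 95, no. 2, pp. 329–357, 2003.

[3] S. Bhojanapalli, A. Kyrillidis, and S. Sanghavi, "Dropping convexity for faster semi-definite optimization," in *COLT*, 2016. arXiv:1509.03917.

[4] D. Park, A. Kyrillidis, C. Caramanis, and S. Sanghavi, "Finding low-rank solutions via non-convex matrix factorization, efficiently and provably," arXiv:1606.03168, 2016.

[5] R. Y. Zhang, C. Josz, S. Sojoudi, and J. Lavaei, "How much restricted isometry is needed in nonconvex matrix recovery?" arXiv:1805.10251, 2018.

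[6] R. Y. Zhang, S. Sojoudi, and J. Lavaei, "Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery," *Journal of Machine Learning Research*, vol. 20, 2019.

[7] G. Zhang and R. Y. Zhang, "How many samples is a good initial point worth in low-rank matrix recovery?" in *NeurIPS*, 2020. arXiv:2006.06915.

[8] W. Ha, H. Liu, and R. F. Barber, "An equivalence between critical points for rank constraints versus low-rank factorizations," arXiv:1812.00404, 2018.

[9] R. Ge, C. Jin, and Y. Zheng, "No spurious local minima in nonconvex low rank problems: A unified geometric analysis," in *ICML*, 2017.

[10] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[11] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht, "Low-rank solutions of linear matrix equations via Procrustes flow," in *ICML*, 2016.

[12] D. Davis, D. Drusvyatskiy, and L. Jiang, "Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth," arXiv:2409.19791, 2024.

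[13] R. Bhatia, *Matrix Analysis*. Springer, 1997.
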